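# WHEN DOES THE ORIGIN MATTER IN CARTAN–HADAMARD SLICED-WASSERSTEIN REGULARIZATION?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The geodesic Cartan–Hadamard Sliced-Wasserstein distance compares distributions by projecting them onto geodesics through a chosen origin. When it serves as a fairness regularizer, one would expect this choice to affect the loss only by a constant factor. We prove that, for every order $p>1$, this holds on compact sets exactly when the manifold is a surface or has constant curvature. On every other Hadamard manifold, *every* sufficiently small displacement of *any* origin produces an inequivalent distance. For $p\ge2$, at any point whose sectional curvatures are not all equal, the optimal local Hölder exponent between the two distances is $1/p$, whatever the dimension. In hyperbolic space $\mathbb H^d$ the equivalence is global: moving the origin by $\delta$ changes the $p$-th power of the distance by a worst-case factor of order $e^{(\max\{d,p\}-1)\delta}$.

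## 1 INTRODUCTION

Fair representation learning seeks an encoder under which demographic groups have similar distributions. For representations on a Hadamard manifold, Anonymous (2027) measures similarity with the Cartan–Hadamard Sliced-Wasserstein (CHSW) distance of Bonet et al. (2025). The motivation is that fairness should be assessed in the intrinsic geometry of the representation space.

However, CHSW also depends on an origin, which the geometry does not supply. That work tests canonical, random and data-dependent origins and reports stable performance. This raises a mathematical question. *If two groups are nearly matched as seen from one origin, how well are they matched as seen from another?*

The answer is governed by the level sets of the projections, which we call slices. If some slice from one origin is unavailable from the other, a small mass can cross a gap that only the first origin sees. We show that in dimension at least three, a convergent sequence of distinct origins can share their slices only if the whole manifold has constant curvature.

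**Contributions.** **(1)** We classify the Hadamard manifolds on which geodesic CHSW is independent of the origin up to constants. On all others, each bounded set contains only finitely many origins equivalent to a given one (Theorem 4.5). **(2)** We find the exact local Hölder exponent for a change of origin when $p\ge2$ (Theorem 4.6). **(3)** We determine the global distortion in hyperbolic space up to a factor depending only on $p$ (Theorem 4.1). For comparison, we compute the exact distortion of the horospherical variant on hyperbolic space and on positive-definite matrices (Proposition 4.7).

## 2 RELATED WORK

**Sliced distances on manifolds.** Bonet et al. (2023; 2025) introduced the geodesic and horospherical constructions. We know of no earlier comparison theorem for geodesic CHSW with different origins. The closest work is the empirical study in Anonymous (2027, Section 5.4 and Table 3).

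**Comparison inequalities.** In Euclidean space, the optimal exponents in $W_p\lesssim \mathrm{SW}_p^{\alpha}$ are due to Carlier et al. (2025) for $p=1$ and Zighem (2026) for $p>1$. For $p=2$ the exponent is $2/(d+2)$, so a comparison routed through $W_2$ deteriorates with the dimension. Zighem also uses the device of hiding a small mass inside positive projected densities, a version of which appears in Lemma 4.3. Our proof of Theorem 4.6 draws on two further ideas: bounding $W_p^p$ by a norm of negative order (Rio, 2009; Zighem, 2026), and relating sliced distances to negative Sobolev norms (Park & Slepčev, 2023).

**Rigidity.** Cartan's axiom of planes says that a manifold of dimension at least three has constant curvature if every tangent hyperplane is tangent to a totally geodesic hypersurface (Cartan, 1928). Proposition 4.4 reaches the same conclusion from information about a single convergent sequence of base points.

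## 3 PRELIMINARIES

This section states the problem and collects the basic facts about slices.

### 3.1 PROBLEM FORMULATION

Throughout, $\mathcal M$ is a smooth Hadamard manifold of dimension $d\ge2$, and $1<p<\infty$. Let $S_o$ be the unit sphere of $T_o\mathcal M$, with uniform probability measure $dv$. For $v\in S_o$, put $\gamma_v(t)=\exp_o(tv)$. Let $P_v(x)$ be the parameter of the point of $\gamma_v$ nearest to $x$.

**Definition 3.1 (Equivalence and distortion).** The geodesic CHSW distance with origin $o$ is given by
$$D_o(\mu,\nu)^p=\int_{S_o}W_p^p(P_{v\#}\mu,P_{v\#}\nu)\,dv .$$
Origins $o,o'$ are *equivalent* if, for every compact $K$, there is $C$ such that $C^{-1}D_o\le D_{o'}\le CD_o$ for probability measures on $K$. The *distortion* $\Lambda(o,o')$ is the least constant such that $D_{o'}^p\le\Lambda(o,o')D_o^p$ on all of $\mathcal P_p(\mathcal M)$.

We use the word "distance" without assuming that $D_o$ separates measures.

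### 3.2 SLICES AND HALF-SPACES

The normal exponential map of a complete geodesic is a diffeomorphism onto $\mathcal M$. The function $P_v$ is a 1-Lipschitz submersion, and it depends smoothly on $v$ in the unit tangent bundle. Its level sets are the *slices*
$$\Sigma_{v,t}=\{P_v=t\}=\exp_y(n^\perp),\qquad y=\gamma_v(t),\quad n=\gamma_v'(t).$$
Both sides of a slice are connected. Non-positive curvature gives
$$\operatorname{dist}(o,x)^2\ge t^2+\operatorname{dist}(y,x)^2\qquad(x\in\Sigma_{v,t}).\tag{1}$$
Thus $y$ is the unique point of the slice nearest to $o$. We call it the *foot* of $o$.

Let $\mathcal H_o$ be the family of *half-spaces* $\{P_v\le t\}$ with $(v,t)\in S_o\times\mathbb R$. A half-space determines its foot and outward normal, and hence $(v,t)$. Write $o\sim o'$ if $\mathcal H_o=\mathcal H_{o'}$.

**Lemma 3.2.** *The relation $\sim$ is closed, and $\mathcal H_{o'}\subseteq\mathcal H_o$ implies $o\sim o'$.*

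The proof is in Appendix A.1.

### 3.3 ONE-DIMENSIONAL TRANSPORT

For probability measures $\alpha,\beta$ on $\mathbb R$ with distribution functions $F_\alpha,F_\beta$, set
$$a(t,h)=\big(F_\alpha(t)-F_\beta(t+h)\big)_++\big(F_\beta(t)-F_\alpha(t+h)\big)_+ .$$
Under the quantile coupling, $a(t,h)$ is the probability that one variable is at most $t$ and the other exceeds $t+h$. Fubini's theorem gives the known formula (cf. Bobkov & Ledoux, 2019)
$$W_p^p(\alpha,\beta)=p(p-1)\int_0^\infty\!\!\int_{\mathbb R}h^{p-2}a(t,h)\,dt\,dh.\tag{2}$$
For $H=\{P_v\le t\}\in\mathcal H_o$, we write $a_o(H,h)$ for $a(t,h)$ computed from $P_{v\#}\mu$ and $P_{v\#}\nu$.

## 4 RESULTS

We first treat the manifolds on which the origin changes only constants, and then show that there are no others.

### 4.1 CONSTANT CURVATURE AND SURFACES

In flat space, changing the origin adds a constant to each projection, so $D_o=D_{o'}$. Constant negative curvature reduces to curvature $-1$ by scaling.

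**Theorem 4.1 (Distortion in hyperbolic space).** *Let $o,o'\in\mathbb H^d$ be at distance $\delta$. Then*
$$e^{(\max\{d,p\}-1)\delta}\ \le\ \Lambda(o,o')\ \le\ C_p\,e^{(\max\{d,p\}-1)\delta},$$
*where $C_p$ depends only on $p$.*

No bound on the supports is needed. The rate $d-1$ comes from reweighting the slices, and the rate $p-1$ comes from changing their spacing.

**Proposition 4.2 (Surfaces).** *If $d=2$, all origins are equivalent.*

Both statements are proved in Appendix A.2.

### 4.2 ALL HADAMARD MANIFOLDS

The first step turns a missing half-space into a pair of distributions.

**Lemma 4.3.** *Let $H=\{P_{v'}\le t'\}\in\mathcal H_{o'}$. Let $U$ be an open set for which both sets $U_\pm=U\cap\{\pm(P_{v'}-t')>0\}$ are nonempty and connected. Suppose that no member of $\mathcal H_o$ agrees with $H$ on $U$. Then there are probability measures $\mu,\nu_m$, with smooth, uniformly bounded densities supported in one compact subset of $U$, such that*
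$$D_o(\mu,\nu_m)\le Cm,\qquad D_{o'}(\mu,\nu_m)\ge c\,m^{1/p}\tag{3}$$
*for all small $m>0$, with $c,C>0$ independent of $m$.*

The second step is purely geometric.

**Proposition 4.4.** *Let $d\ge3$. If $o_k\to o$, with $o_k\ne o$ and $o_k\sim o$, then $\mathcal M$ has constant curvature.*

The proofs are in Appendices A.3 and A.4. Together they give the main theorem.

**Theorem 4.5 (Origin rigidity).** *If $d=2$ or $\mathcal M$ has constant curvature, all origins are equivalent. Otherwise, for each $o$ there is a set $E_o$, with finitely many points in each bounded set, such that every $o'\notin E_o$ admits compactly supported measures as in (3). For these $o'$, on a suitable compact set, neither of the inequalities*
$$D_{o'}\le CD_o^{\alpha},\qquad D_o\le CD_{o'}^{\alpha}$$
*holds with any $C<\infty$ and $\alpha>1/p$.*

*Proof.* The first assertion follows from Section 4.1. For the second, let $E_o$ be the $\sim$-class of $o$. It is closed by Lemma 3.2, and each of its points is isolated by Proposition 4.4. If $o'\notin E_o$, Lemma 3.2 shows that neither of $\mathcal H_o,\mathcal H_{o'}$ contains the other. Apply Lemma 4.3 in both directions with $U=\mathcal M$. ∎

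For $p\ge2$, the loss in (3) is the worst that can occur near the origin.

**Theorem 4.6 (Exact local exponent).** *Let $p\ge2$ and $o\in\mathcal M$. There are an open ball $\mathcal B$ centered at $o$ and a constant $C$ such that*
$$D_{o'}(\mu,\nu)\le C\,D_o(\mu,\nu)^{1/p}\qquad\text{for all }o'\in\mathcal B\text{ and }\mu,\nu\in\mathcal P(\mathcal B).$$
*If the sectional curvatures at $o$ are not all equal, then every $o'\ne o$ sufficiently close to $o$ admits measures in $\mathcal B$ satisfying (3). For each such $o'$, the exponent $1/p$ is optimal.*

The proof is in Appendix A.5.

### 4.3 HOROSPHERICAL PROJECTIONS

Let $\Lambda^{\rm hor}$ denote the distortion when $P_v$ is replaced by the Busemann function of $\gamma_v$. In this case the slices do not depend on the origin, and only their weights change.

**Proposition 4.7.** *In $\mathbb H^d$, we have $\Lambda^{\rm hor}(o,o')=e^{(d-1)\operatorname{dist}(o,o')}$. On positive-definite $N\times N$ matrices with the affine-invariant metric,*
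$$\Lambda^{\rm hor}(O,O')=\prod_{i<j}\sqrt{\lambda_i/\lambda_j},$$
*where $\lambda_1\ge\dots\ge\lambda_N$ are the eigenvalues of $O^{-1}O'$.*

The upper bounds follow from the classical Poisson kernels. Appendix A.6 shows that they are exact.

## 5 CONSEQUENCES FOR FAIRNESS REGULARIZATION

**The training loss.** Take $p=2$ and groups $\mu_s$ with fixed positive weights $\pi_s$. By the variance identity for quantile functions, the slice-wise barycenter loss of Anonymous (2027) equals
$$\widetilde U_o=\tfrac12\sum_{s,s'}\pi_s\pi_{s'}D_o(\mu_s,\mu_{s'})^2 .$$
Their exact barycenter loss lies between $\widetilde U_o$ and $2\widetilde U_o$; the upper bound follows by trying each $\mu_s$ as a barycenter. Our comparisons therefore apply to both losses. In the setting of Theorem 4.6, training to loss $\varepsilon$ guarantees loss $O(\sqrt\varepsilon)$ at a nearby origin, and this order cannot be improved.

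**Hyperbolic representations.** Their ablation uses $d=8$ and moves the origin as far as Poincaré radius $0.3$, so that $e^\delta=13/7$. Theorem 4.1 gives a finite distortion, which is at least $(13/7)^7>76$. This is a worst case over distributions and is compatible with the stability they observe.

**Matrix representations.** For $N\ge2$, the affine-invariant metric has dimension at least three and nonconstant curvature. The class $E_I$ is discrete and invariant under the connected group $SO(N)$. Its points are therefore fixed by $SO(N)$, so they are multiples of $I$. By homogeneity, *any two non-proportional origins give inequivalent geodesic distances*. The horospherical variant, which that paper uses for matrices, always has finite distortion.

## 6 CONCLUSIONS

Geodesic CHSW is independent of its origin, up to constants on compact sets, only on surfaces and in constant curvature. On every other Hadamard manifold, an arbitrarily small displacement of the origin can turn a quadratic fairness loss of order $\varepsilon$ into one of order at least $\sqrt\varepsilon$. There the origin is part of the fairness criterion and should be reported with it.

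## A PROOF DETAILS

### A.1 Proof of Lemma 3.2

Suppose $\{P_{v_j}\le t_j\}=\{P_{w_j}\le s_j\}$, with $(v_j,t_j)\to(v,t)$ and $(w_j,s_j)\to(w,s)$. The base points may vary with $j$. Then $\{P_v<t\}\subseteq\{P_w\le s\}$. Taking closures and using symmetry shows that the limiting half-spaces coincide.

If a half-space has parameters $(v,t)$ at $o$ and $(v',t')$ at $o'$, then (1) gives
$$\big||t|-|t'|\big|\le\operatorname{dist}(o,o').\tag{4}$$
Convergent subsequences of parameters can therefore always be extracted, and $\sim$ is closed.

An inclusion $\mathcal H_{o'}\subseteq\mathcal H_o$ defines an injection $S_{o'}\times\mathbb R\to S_o\times\mathbb R$. By the preceding two facts, it is continuous and proper. Its image is closed, and it is open by invariance of domain. The target is connected, so the map is onto. ∎

### A.2 Proofs of Theorem 4.1 and Proposition 4.2

In $\mathbb H^d$, the slices from any origin are all the totally geodesic hyperplanes. The measure
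$$\cosh^{d-1}t\;dt\,dv\tag{5}$$
on half-spaces does not depend on the origin. Indeed, it is a fixed multiple of the Lorentz-invariant volume on the unit spacelike vectors $(\sinh t,\cosh t\;v)$.

**Comparing the spacing of slices.** Fix a half-space $H$ with parameters $(v,t)$ at $o$ and $(v',t')$ at $o'$. Let $y,y'$ be the two feet, and set
$$\ell=\operatorname{dist}(y,y'),\qquad \Delta=(|t|-|t'|)_+\in[0,\delta],\qquad E=e^{\delta-\Delta}\ge1 .$$
The identity $\cosh\delta=\cosh t\cosh t'\cosh\ell-\sinh t\sinh t'$ gives
$$\cosh\ell-1\le4e^{\delta-|t|-|t'|}\le4Ee^{-|t'|}.\tag{6}$$
For a point $x$, put $\phi=|P_v(x)-t|$ and $\phi'=|P_{v'}(x)-t'|$. If $z$ is the point of $\partial H$ nearest to $x$, then
$$\tanh\phi=\frac{\tanh\operatorname{dist}(x,z)}{\cosh\operatorname{dist}(z,y)},\tag{7}$$
and likewise for $\phi'$ and $y'$. Hence $\tanh\phi\ge e^{-\ell}\tanh\phi'$.

We claim that, for an absolute constant $C$,
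$$u:=\min\{\phi',2|t'|\}\le CE\phi .\tag{8}$$
Using $u\le(1+u)\tanh u$, then (6) and $(1+u)e^{-|t'|}\le2$, we get
$$u\le(1+u)e^\ell\phi\le\big(2(1+u)+16E\big)\phi .$$
This proves (8) when $u\le C_1E$, where $C_1$ is a large absolute constant. If $u>C_1E$, then (6) gives $\ell^2\le8ue^{-u/2}$, so $\ell\le e^{-u/8}$. Consequently
$$e^{-2\phi}\le1-\tanh\phi\le\ell+2e^{-2u}\le3e^{-u/8}.$$
Thus $\phi\ge u/16-1\ge u/32$, which proves (8).

**Upper bound.** For $h<2|t'|$, inequality (8) gives
$$\{P_v\le t+h/(CE)\}\subseteq\{P_{v'}\le t'+h\},$$
and therefore $a_{o'}(H,h)\le a_o(H,h/(CE))$.

Express $D_{o'}^p$ using (2). The involution $(v',t',h)\mapsto(-v',-t'-h,h)$ preserves the measure and, almost everywhere, the integrand. The integral is therefore twice its part over $|t'|\ge|t'+h|$, and on that part $h\le2|t'|$. By (5),
$$dt'\,dv'=(\cosh t/\cosh t')^{d-1}\,dt\,dv\le e^{(d-1)\Delta}\,dt\,dv .$$
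Rescaling $h$ separately for each $H$ yields
$$D_{o'}^p\le2C^{p-1}\max_{0\le\Delta\le\delta}e^{(p-1)(\delta-\Delta)+(d-1)\Delta}\;D_o^p .$$
This is the required upper bound.

**A localization principle.** Fix a point $x$. Let $\omega_o$ be the image on $S_x$ of the measure $|\nabla P_v(x)|^p\,dv$ under $v\mapsto\nabla P_v(x)/|\nabla P_v(x)|$. Suppose that $\omega_o$ has full support and that $\omega_{o'}=q\,\omega_o$, with $q$ continuous near $\pm n_0$. We claim that
$$\Lambda(o,o')\ge\min\{q(n_0),q(-n_0)\}.\tag{9}$$

We use the classical band-limited example of measures that share many projections. Choose a Schwartz probability density $\alpha$ on $T_x\mathcal M$ with compactly supported Fourier transform. For large $L$, the function
$$\beta(z)=\big(1+\cos(L\langle n_0,z\rangle)\big)\alpha(z)$$
is also a probability density. Let $W(n)$ be the $W_p^p$ cost between the projections of $\alpha$ and $\beta$ along $n$. Then $W$ is continuous and positive at $n_0$. By the Fourier slice identity, it vanishes outside neighborhoods of $\pm n_0$ that shrink as $L\to\infty$.

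Push $\alpha,\beta$ forward by $z\mapsto\exp_x(\varepsilon z)$. The quotient $(P_v(\exp_x\varepsilon z)-P_v(x))/\varepsilon$ is bounded by $|z|$ and tends to $\langle\nabla P_v(x),z\rangle$. Dominated convergence gives $\varepsilon^{-p}D_o^p\to\int W\,d\omega_o$, and likewise for $o'$. Letting $\varepsilon\to0$ and then $L\to\infty$ proves (9). The same proof applies to Busemann projections.

**Lower bound.** By (7), $|\nabla P_v(x)|=1/\cosh\operatorname{dist}(x,y)$, where $y=\gamma_v(t)$ and $t=P_v(x)$. Compute the measure (5) of hyperplanes within distance $\varepsilon$ of $x$, once from $x$ and once from $o$. As $\varepsilon\to0$, this gives $dn=\cosh^{d-1}t\,|\nabla P_v(x)|\,dv$. Hence
$$d\omega_o(n)=(\cosh t)^{1-d}\big(\cosh\operatorname{dist}(x,y)\big)^{1-p}\,dn .$$
Place $x$ on the geodesic from $o$ through $o'$, at distance $R$ beyond $o'$. Put $\kappa=\cosh(R+\delta)/\cosh R$. If $n_0$ is parallel to this geodesic, then $q(\pm n_0)=\kappa^{d-1}$. If it is perpendicular, then $q(\pm n_0)=\kappa^{p-1}$. Letting $R\to\infty$ in (9) completes the proof of Theorem 4.1. ∎

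**Surfaces.** When $d=2$, the slices from any origin are all the complete geodesics. The change of parameters $(v,t)\mapsto(v',t')$ is a diffeomorphism, since feet depend smoothly on the geodesic.

Let $\mu,\nu$ be supported in a closed ball $K$. Only slices meeting $K$ contribute to (2), and on these the Jacobian is bounded. For such a slice $\Sigma$ and for $x\in K$,
$$|P_{v'}(x)-t'|\le\operatorname{dist}(x,\Sigma)\le C_K|P_v(x)-t|.$$
The second inequality follows by varying the first Fermi coordinate of $x$ along $\gamma_v$, which moves $x$ at bounded speed on compact sets. Thus $a_{o'}(H,h)\le a_o(H,h/C_K)$. Integrating, and then exchanging the origins, proves Proposition 4.2. ∎

### A.3 Proof of Lemma 4.3

**Two sets that $o$ cannot separate.** Exhaust $U_\pm$ by increasing connected compact sets $\Gamma_\pm^j$ with nonempty interiors. Suppose that for each $j$ some $v_j\in S_o$ makes the two intervals $P_{v_j}(\Gamma^j_\pm)$ disjoint. After changing the sign of $v_j$ if necessary, choose $t_j$ with $P_{v_j}<t_j$ on $\Gamma_-^j$ and $P_{v_j}>t_j$ on $\Gamma_+^j$.

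The $t_j$ are bounded, so a subsequence of $(v_j,t_j)$ converges to some $(v,t)$. Then $P_v\le t$ on $U_-$ and $P_v\ge t$ on $U_+$. These inequalities are strict because $P_v$ is an open map, and by continuity $P_v=t$ on $U\cap\partial H$. So $\{P_v\le t\}$ agrees with $H$ on $U$, a contradiction.

We may therefore fix $\Gamma_\pm$ such that $I_v=P_v(\Gamma_-\cup\Gamma_+)$ is an interval for every $v\in S_o$.

**The measures.** Let $\mu$ have a smooth probability density that is compactly supported in $U_-\cup U_+$ and positive on $\Gamma_-\cup\Gamma_+$. Let $\eta_\pm$ be smooth probability densities supported in $\Gamma_\pm$. Set
$$\nu_m=\mu+m(\eta_+-\eta_-).$$
For small $m$, we have $\nu_m\ge\mu/2$.

**The estimate at $o$.** By the coarea formula and compactness, both projected densities are at least some $c>0$ on $I_v$, uniformly in $v$ and $m$. The two distribution functions differ by at most $m$, and they agree outside $I_v$.

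If $a(t,h)>0$, they differ throughout $[t,t+h]$. That interval then lies in $I_v$, so $a(t,h)\le m-ch$. Formula (2) gives $W_p^p\le Cm^p$ uniformly in $v$.

**The estimate at $o'$.** For all $w$ in a neighborhood of $v'$ in $S_{o'}$, the images under $P_w$ of $\operatorname{supp}\mu\cap U_-$ and $\operatorname{supp}\mu\cap U_+$ are a fixed positive distance apart. Every coupling moves mass at least $m$ between them. Hence $D_{o'}^p\ge cm$. ∎

### A.4 Proof of Proposition 4.4

We begin with two observations.

**Lemma A.1.** *Let $G$ be a symmetric operator on a Euclidean space, and let $e\ne0$. If $\langle G(e-\langle e,v\rangle v),v\rangle=0$ for all unit $v$, then $G$ is scalar.*

*Proof.* Taking $v\perp e$ gives $Ge=ce$ for some $c$. It follows that $\langle Gv,v\rangle=c$ whenever $\langle e,v\rangle\neq0$, and by continuity for all unit $v$. ∎

**Lemma A.2.** *Let $\Sigma=\exp_y(n^\perp)$ have second fundamental form $\mathrm{II}$. Then $\mathrm{II}_y=0$. If also $\nabla_Y\mathrm{II}=0$ for some $Y\in T_y\Sigma$, then $\langle R(Y,X)X,n\rangle=0$ for all $X\in T_y\Sigma$.*

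*Proof.* The geodesics from $y$ tangent to $\Sigma$ stay in $\Sigma$. Thus $\mathrm{II}(X,X)=0$ and $(\nabla_X\mathrm{II})(X,X)=0$ at $y$. Polarizing the second identity gives
$$(\nabla_Y\mathrm{II})(X,X)+2(\nabla_X\mathrm{II})(Y,X)=0.$$
Both terms therefore vanish. By the Codazzi equation, the curvature component equals $\pm\big((\nabla_Y\mathrm{II})(X,X)-(\nabla_X\mathrm{II})(Y,X)\big)=0$. ∎

Now let $\varepsilon_k=\operatorname{dist}(o,o_k)$. Pass to a subsequence along which $\varepsilon_k^{-1}\log_oo_k$ converges to a unit vector $e$. For $v\in S_o$, write $e_v=e-\langle e,v\rangle v$.

**Step 1: Motion of the feet.** Fix a slice $\Sigma=\Sigma_{v,t}$ from $o$, with foot $y$ and outward unit normal field $n$. It is also a slice from $o_k$, with foot $y_k$ and parameter $t_k$. By (1), $(y_k,t_k)\to(y,t)$.

The map $(z,\tau)\mapsto\exp_z(-\tau n(z))$ on $\Sigma\times\mathbb R$ sends $(y,t)$ to $o$ and $(y_k,t_k)$ to $o_k$. Its differential at $(y,t)$ sends $\partial_\tau$ to $-v$. Since $\mathrm{II}_y=0$, it sends $Y\in T_y\Sigma$ to $J(0)$, where $J$ is the normal Jacobi field along $\gamma_v$ with $J(t)=Y$ and $J'(t)=0$. The function $|J|^2$ is convex, so $|J(0)|\ge|Y|$ and the differential is invertible.

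The inverse function theorem now gives
$$\varepsilon_k^{-1}\log_yy_k\to Y\in T_y\Sigma,$$
where $Y$ is determined by $J(0)=e_v$. In particular, $Y\ne0$ if $v\ne\pm e$, and $Y=e_v$ if $t=0$.

We draw two consequences from $\Sigma=\exp_{y_k}(T_{y_k}\Sigma)$.

**(a)** *For each unit $w\in T_y\Sigma$, the Jacobi field along $\gamma_w$ with initial value $Y$ and initial derivative zero is everywhere tangent to $\Sigma$.*

To see this, extend $w$ to a field $W$ tangent to $\Sigma$ whose covariant derivative in $\Sigma$ vanishes at $y$. Its ambient derivative also vanishes there, because $\mathrm{II}_y=0$. For fixed $r$, the function $z\mapsto P_v(\exp_z(rW(z)))$ equals $t$ at $y$ and at $y_k$ for all large $k$. Its derivative in direction $Y$ is therefore zero, which is (a).

**(b)** *We have $\langle R(Y,X)X,n\rangle=0$ for all $X\in T_y\Sigma$.*

Indeed, $\mathrm{II}$ vanishes at $y$ and at every $y_k$. Thus $\nabla_Y\mathrm{II}=0$, and Lemma A.2 applies.

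**Step 2: The spheres about $o$ are umbilic.** Fix $w\in S_o\setminus\{\pm e\}$. In a parallel frame along $\gamma_w$, let $A(r),B(r)$ be the matrix solutions of the Jacobi equation on $w^\perp$ with
$$A(0)=0,\quad A'(0)=I,\qquad B(0)=I,\quad B'(0)=0.$$
The matrix $A(r)$ is invertible for $r>0$. The Wronskian identities $A^\top A'=A'^\top A$ and $A^\top B'-A'^\top B=-I$ give
$$(A^{-1}B)'=-(A^\top A)^{-1}.\tag{10}$$

Let $v\perp w$ be a unit vector. The tangent space of $\Sigma_{v,0}$ at $\gamma_w(r)$ is spanned by $\gamma_w'(r)$ and $A(r)(w^\perp\cap v^\perp)$. The component of $Y=e_v$ orthogonal to $w$ is $e_w-\langle e_w,v\rangle v$. So (a) says that
$$\big\langle A(r)^{-1}B(r)\,(e_w-\langle e_w,v\rangle v),\,v\big\rangle=0\qquad(r>0).$$
Differentiate in $r$ and use (10). Lemma A.1, applied in $w^\perp$, shows that $A^\top A$ is scalar. By continuity this also holds for $w=\pm e$. In polar coordinates about $o$, the metric is therefore
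$$dr^2+f(r,w)^2g_{S^{d-1}},$$
with $f$ smooth and positive for $r>0$, and $f(r,w)/r\to1$ as $r\to0$. The distance spheres are umbilic, with principal curvature $\kappa=\partial_rf/f$.

**Step 3: Rotational symmetry.** Take $t>0$ and $v\ne\pm e$. At $y=\gamma_v(t)$, the distance sphere has the same tangent space as $\Sigma_{v,t}$. The Codazzi equation for the sphere turns (b) into
$$d\kappa(Y)\,|X|^2=d\kappa(X)\,\langle Y,X\rangle\qquad(X\perp n).$$
Since $d\ge3$, we can choose a nonzero $X$ orthogonal to both $n$ and $Y$. This gives $d\kappa(Y)=0$. Then $d\kappa(X)\langle Y,X\rangle=0$ for all $X\perp n$, and $Y\neq0$ forces $d\kappa=0$ on $n^\perp$.

By continuity, $\kappa$ is constant on each sphere. Integrating $\partial_r\log f=\kappa(r)$ and using $f/r\to1$ shows that $f$ depends only on $r$. Thus every orthogonal map of $T_o\mathcal M$ extends to an isometry fixing $o$.

**Step 4: A second center.** Isometries preserve $\sim$. The class of $o$ therefore contains the whole sphere about $o$ through $o_1$. Hence $o_1$ is not isolated in its class, and Steps 1–3 show that $\mathcal M$ is also rotationally symmetric about $o_1$.

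The isometry orbit of $o$ contains the sphere about $o_1$ through $o$. Distances from $o$ to points of that sphere fill the interval $[0,2\varepsilon_1]$. Rotating about $o$, we see that the orbit contains the ball of radius $2\varepsilon_1$ about $o$. It then contains such a ball about each of its points, so it is all of $\mathcal M$. The isometry group is thus transitive on tangent two-planes, and the curvature is constant. ∎

### A.5 Proof of Theorem 4.6

**A one-dimensional estimate.** For probability measures $\alpha,\beta$ on a fixed bounded interval,
$$W_2^2(\alpha,\beta)\lesssim\|\alpha-\beta\|_{H^{-7/4}(\mathbb R)}\lesssim W_2(\alpha,\beta).\tag{11}$$
The right inequality follows from $|\widehat\alpha(\tau)-\widehat\beta(\tau)|\le|\tau|W_2(\alpha,\beta)$.

For the left inequality, put $F=F_\alpha-F_\beta$. Monotonicity gives $a(t,h)\le|h^{-1}\int_t^{t+h}F|$, and only bounded $t,h$ contribute to (2). Cauchy–Schwarz and Plancherel give
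$$\int a(t,h)\,dt\lesssim h^{-3/4}\|F\|_{H^{-3/4}}\lesssim h^{-3/4}\|\alpha-\beta\|_{H^{-7/4}}.$$
The last step uses $F'=\alpha-\beta$ and the bounded support of $F$. Integrating in $h$ proves (11).

**A norm shared by nearby origins.** Use the coordinates $x\mapsto\exp_o(\rho x)$, and let $\mathcal B$ correspond to the unit ball. For $o'=\exp_o(\rho z)$ with $|z|<1$, identify $S_{o'}$ with $S^{d-1}$ by parallel transport. Put $Q_v(x)=\rho^{-1}P_v(\exp_o\rho x)$. By Taylor's theorem,
$$Q_v(x)\to v\cdot(x-z)\qquad(\rho\to0)$$
in every $C^k$ norm on $S^{d-1}\times\{|x|\le2\}$, uniformly in $z$.

Write $\sigma=\mu-\nu$ in these coordinates, and set
$$\Phi(x,\xi)=|\xi|Q_{\xi/|\xi|}(x),\qquad M(\xi)=|\xi|^{1-d}(1+|\xi|^2)^{-7/4}.$$
The weight $M$ is integrable. By polar coordinates, $\int\|Q_{v\#}\sigma\|^2_{H^{-7/4}}dv$ is a dimensional constant times
$$\mathcal N_{o'}(\sigma)=\iiint e^{-i(\Phi(x,\xi)-\Phi(y,\xi))}M(\xi)\,d\xi\,d\sigma(x)\,d\sigma(y).$$
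We compare this with $\mathcal N(\sigma)=\int M|\widehat\sigma|^2$.

For complex measures $\zeta$ on the unit ball, $\mathcal N(\zeta)\asymp\|\zeta\|_{H^{-s}}^2$ with $s=(2d+5)/4$. At high frequencies the weights are comparable. At low frequencies, bounded support gives $\sup_{|\xi|\le1}|\widehat\zeta(\xi)|\lesssim\|\zeta\|_{H^{-s}}$. In particular,
$$\mathcal N(e^{ij\cdot x}\sigma)\lesssim(1+|j|)^{2s}\mathcal N(\sigma).\tag{12}$$

We now use Kuranishi's change of variables (Hörmander, 1971). Write
$$\Phi(x,\xi)-\Phi(y,\xi)=(x-y)\cdot\eta,\qquad \eta=\int_0^1\nabla_x\Phi\big(y+\tau(x-y),\xi\big)\,d\tau .$$
The map $\xi\mapsto\eta$ is positively homogeneous of degree one, and it converges smoothly to the identity on the unit sphere. For small $\rho$ it is therefore a diffeomorphism of $\mathbb R^d\setminus\{0\}$, and
$$M(\xi)\,d\xi=\big(1+b(x,y,\eta)\big)M(\eta)\,d\eta .$$
Every $C^k$ norm of $b$ in $(x,y)$ tends to zero with $\rho$, uniformly in $\eta$ and $z$. Here we use that the derivatives of $M(c\eta)/M(\eta)$ in $c$ are bounded near $c=1$, uniformly in $\eta$.

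Multiply $b$ by a cutoff in $(x,y)$ and expand it in a Fourier series. For $|x|,|y|\le1$ this gives
$$b=\sum_{j,l\in\mathbb Z^d}c_{jl}(\eta)e^{ij\cdot x-il\cdot y},\qquad \sum_{j,l}(1+|j|)^s(1+|l|)^s\sup_\eta|c_{jl}(\eta)|\to0 .$$
By Cauchy–Schwarz and (12),
$$|\mathcal N_{o'}(\sigma)-\mathcal N(\sigma)|\le\sum_{j,l}\sup_\eta|c_{jl}|\;\mathcal N(e^{ij\cdot x}\sigma)^{1/2}\mathcal N(e^{il\cdot x}\sigma)^{1/2}\le\tfrac12\mathcal N(\sigma)$$
once $\rho$ is small. Fix such a $\rho$. Then $\mathcal N_{o'}\le3\mathcal N_o$ for all $o'\in\mathcal B$.

**The upper bound.** Write $D_{o,2}$ for the distance of order two. Bounded support, (11) and Jensen's inequality give
$$D_{o'}^p\lesssim D_{o',2}^2\lesssim\mathcal N_{o'}^{1/2}\lesssim\mathcal N_o^{1/2}\lesssim D_{o,2}\le D_o .$$

**Optimality.** Suppose that $o_k\to o$, with $o_k\ne o$, and that no measures in $\mathcal B$ satisfy (3) for $o'=o_k$. Pass to a subsequence with limiting direction $e$, as in Appendix A.4.

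Fix $v\in S_o$, and choose $v_k'\in S_{o_k}$ converging to $v$. Apply Lemma 4.3 in a small box about $o_k$ adapted to $P_{v_k'}$. It shows that $\{P_{v'_k}\le0\}$ agrees near $o_k$ with some $\{P_{v_k}\le t_k\}\in\mathcal H_o$. Comparing outward normals at $o_k$ gives $v_k\to v$.

For $w\in S_o$, let $T_w(x)$ be the second fundamental form at $x$ of the level set of $P_w$, extended by zero in the normal direction. This tensor is smooth in $(w,x)$ and vanishes along $\gamma_w$. Since $o_k$ is its own foot on $\Sigma_{v'_k,0}$, we have
$$T_{v_k}(o_k)=0=T_{v_k}(o).$$
In the limit, $\nabla_eT_v(o)=0$. Also $\nabla_vT_v(o)=0$, so Lemma A.2 applies with $Y=e_v$. It gives
$$\big\langle R(e-\langle e,v\rangle v,X)X,\,v\big\rangle=0\qquad(X\perp v).$$
Now fix a unit $X\ne\pm e$ and vary $v$ in $X^\perp$. Lemma A.1 shows that $R(\cdot,X)X$ is scalar on $X^\perp$, and by continuity this holds for every $X$. Any two directions lie in a common plane, so all sectional curvatures at $o$ are equal. This contradicts the hypothesis. ∎

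### A.6 Proof of Proposition 4.7

Busemann functions of asymptotic rays differ by a constant. The horospherical $p$-th power distance is therefore the integral of an origin-independent function on the ideal boundary against the visual measure from the origin. If $q$ is the density of the visual measure from $o'$ relative to that from $o$, then $\Lambda^{\rm hor}\le\sup q$.

Conversely, (9) gives $\Lambda^{\rm hor}\ge\min\{q(\xi_+),q(\xi_-)\}$ whenever $\xi_\pm$ are the two ends of a geodesic and $q$ is continuous near both.

**Hyperbolic space.** Here $q$ is the Poisson kernel, whose maximum is $e^{(d-1)\operatorname{dist}(o,o')}$. Any two distinct ideal points are joined by a geodesic, so both ends can be taken near a maximizer.

**Positive-definite matrices.** By homogeneity, take $O=I$ and $O'=gg^\top$. We use the following standard facts (Bridson & Haefliger, 1999, Chapter II.10; Helgason, 1984, Chapter I).

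- Almost every ideal point is described by a simple ordered spectrum and a full flag. The visual measure from $I$ is the product of a spectral law and the uniform measure on flags.
- The isometry $X\mapsto gXg^\top$ preserves the spectrum and acts on flags by $g$.
- Suppose $gk=k'T$, with $k,k'$ orthogonal and $T$ upper triangular with positive diagonal $(r_i)$. Then $q$ at the flag of $k'$ equals $\prod_{i<j}r_i/r_j$.
- Any two transverse flags occur at the ends of a geodesic with simple spectrum.

We have
$$\prod_{i<j}\frac{r_i}{r_j}=|\det g|^{1-N}\prod_{j<N}(r_1\cdots r_j)^2 .$$
Each product $r_1\cdots r_j$ is the factor by which $g$ expands some $j$-dimensional volume. It is therefore at most $\sqrt{\lambda_1\cdots\lambda_j}$, with equality for all $j$ at a flag of singular vectors. Thus $\max q=\prod_{i<j}\sqrt{\lambda_i/\lambda_j}$. Transverse pairs of flags are dense, so both ends can again be taken near a maximizer. ∎

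## B LIMITATIONS

Theorem 4.5 allows a discrete set of exceptional origins. We do not know whether a single equivalent pair of distinct origins already forces constant curvature when $d\ge3$. The matching upper bound in Theorem 4.6 is local and requires $p\ge2$, and the order $p=1$ is not treated. The measures in (3) have disconnected support, and their constants depend on the pair of origins. All results concern the integral over directions, without Monte Carlo error.
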